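# Inference on Local Interactions Without Degree Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who studies interactions on a large network usually sees only some of the agents, and these may have many neighbors or share a few influential ones. Canen, Schwartz and Song (2020) obtain chi-square inference for a behavioral model of such interactions under bounded degrees and i.i.d. shocks. Using a different variance estimator, this paper replaces their limit theorem by a Berry–Esseen bound that holds on every payoff graph and for every exogenous sample. It requires independent, possibly heteroskedastic shocks with bounded fourth moments, and nondegenerate moment conditions. The bound is a constant times an index of the graph and the instruments. The index vanishes if and only if, uniformly over shock distributions, the sample moments are asymptotically normal and their variance is consistently estimable.

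For simple-type agents with homoskedastic shocks and a payoff externality bounded away from $\pm1$, we also construct a confidence set for the externality that is asymptotically valid uniformly over all graphs. Suppose further that the covariates are bounded, that one relevant covariate has independent variation, and that an explicit effective sample size $\nu$ exceeds a multiple of $\log^2 n$. Then the set is asymptotically exact and has expected length $O(\nu^{-1/2})$. This rate cannot be improved on regular graphs, or on unions of stars with unsampled centers.

**Key words.** Games on Networks; Partial Observation; Dominant Agents; Berry–Esseen Bounds; Global Identification

**JEL Classification:** C12, C21, C31

## 1. Introduction

When people respond to what their neighbors know, a shock to one person appears in the actions of several. How far it spreads depends on the network. In friendship, trade and communication networks, some agents have a great many links, and the most influential may be missing from the sample.

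Canen, Schwartz and Song (2020), henceforth CSS, propose a behavioral model suited to partly observed networks. Its best responses are explicit and local, so inference can proceed without knowledge of the sampling process. Their main inferential result (Theorem 3.2 there) gives a chi-square limit for a profiled moment statistic and a normal limit for the estimated covariate coefficients. It requires bounded degrees, i.i.d. shocks, and a nonvanishing share of links with both ends in the sample. Identification of the payoff externality $\beta_0$ is shown only locally, under a high-level rank condition.

This paper strengthens their inference theorem in three ways.

First, for independent shocks with bounded fourth moments and nondegenerate moment conditions, we bound the error of both approximations by $C\ell$. Here $\ell$ is an index of the graph and the instruments, and $C$ does not depend on the graph, the sample, $\beta_0$ or the agents' order of sophistication. The shocks may be arbitrarily heteroskedastic, and no linked pair need be sampled. For simple types with bounded instruments and bounded degrees, the error is $O(n^{-1/2})$.

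Second, the condition $\ell\to0$ is sharp. If it fails, then either the sample moments are not asymptotically normal under some shock distribution, or no estimator of their variance is uniformly consistent.

Third, for simple types with homoskedastic shocks and $\beta_0$ bounded away from $\pm1$, we give a confidence set that is asymptotically valid uniformly over all graphs. Its power comes from a moment condition that, on every graph where a sampled agent has a neighbor, changes sign only at $\beta_0$. If the covariates are bounded and a relevant one has independent variation, the set is asymptotically exact and has expected length $O(\nu^{-1/2})$, provided $\nu$ exceeds a multiple of $\log^2n$. On a $D$-regular graph $\nu=n/D$, so degrees of order $n/\log^2 n$ are allowed.

The closest general theory is that of Kojevnikov, Marmer and Song (2021), whose limit theorems and variance estimator restrict the growth of neighborhoods. Canen and Chadha (2026) combine that estimator with Anderson–Rubin tests for peer effects. Jiang, Wang, Wu and Xu (2025) prove limit theorems without a metric on the nodes and leave general variance estimation open. Kojevnikov and Song (2023) characterize when a variance is consistently estimable under cluster dependence, and observe that the maximum degree cannot settle this question for networks. Our index settles it for the present model.

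In spatial autoregressions, Pesaran and Yang (2021) and Lee, Yang and Yu (2023) allow dominant units when the whole system is observed. Li and Lunde (2026) allow hubs and partial sampling for inference on means under a graphon model. Slow rates on dense linear-in-means networks are studied by Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025). Our graph is arbitrary and each agent carries two shocks, so the shocks cannot be recovered from the data even at the true parameters.

Several of our tools are borrowed. The variance estimator adapts the minimum-norm quadratic estimators of Rao (1970), and its analysis uses the modulus of continuity as in Donoho (1994). The normal approximation rests on an inequality of Shao and Zhang (2022). That no single shock may dominate is a familiar requirement in shift-share designs (Adão, Kolesár and Morales, 2019). Downweighting well-connected agents was suggested by CSS, and the link between expected length and power is due to Pratt (1961).

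Section 2 recalls the model. Section 3 treats given instruments, and Section 4 constructs instruments for an arbitrary graph. Closing remarks are in Section 5. All proofs are in the Supplemental Note that follows the references.

## 2. Strategic Interactions under Partial Observation

### 2.1. Best Responses

A finite set $N$ of agents lies on an undirected payoff graph $G_P$ without loops. Agent $i$ has neighbors $N_P(i)$ and degree $n_P(i)$. Let $a_{ij}=1/n_P(i)$ if $j\in N_P(i)$, and $a_{ij}=0$ otherwise. The payoff of $i$ is
$$y_i\Big(\tau_i+\beta_0\sum_j a_{ij}y_j+\eta_i\Big)-\tfrac12y_i^2,\qquad \tau_i=X_i'\rho_0+\varepsilon_i,$$
where $|\beta_0|<1$ and $X_i\in\mathbf R^d$. The type $\tau_i$ is shared with nearby agents and $\eta_i$ is private.

For $j\in N_P(i)$, put
$$c_{ij}=\frac{|N_P(i)\cap N_P(j)|}{n_P(i)},\qquad \lambda_{ij}(\beta)=\frac1{1-\beta c_{ij}},\qquad \bar\lambda_i(\beta)=\sum_{j\in N_P(i)}a_{ij}\lambda_{ij}(\beta).$$
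By Theorem 2.1 of CSS, agents of *simple type* play $Y_i=\sum_jw_{ij}(\beta_0)\tau_j+\eta_i$, where
$$w_{ii}(\beta)=\frac1{1-\beta^2\bar\lambda_i(\beta)/n_P(i)},\qquad w_{ij}(\beta)=\beta a_{ij}\lambda_{ij}(\beta)w_{ii}(\beta)\quad(j\in N_P(i)).\tag{2.1}$$
All other weights are zero, except that $w_{ii}=1$ for an isolated agent. We call this case $m=0$.

For sophistication of order $m\ge1$, their Theorem 2.2 gives the weights $w^{[m]}_{ij}=1\{i=j\}+\beta\sum_ka_{ik}w^{[m-1]}_{kj}$. The limit $m=\infty$ is equilibrium play. We take these reduced forms as given.

### 2.2. The Data

The researcher observes the actions of a sample $N^*\subset N$ of size $n$. Let $N^\circ$ be the agents within distance $m+1$ of $N^*$. Let $W(\beta)$ be the matrix of weights with rows in $N^*$ and columns in $N^\circ$, and let $X$ stack the covariates over $N^\circ$.

We assume that $W(\cdot)$ and $X$ are known. For $m=0$, Condition B of CSS suffices: one observes $N_P(i)$ and $X_i$ for each sampled $i$, and $c_{ij}$ and $X_j$ for each neighbor $j$. With $W=W(\beta_0)$,
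$$Y=Z\rho_0+v,\qquad Z=WX,\qquad v=W\varepsilon+\eta.\tag{2.2}$$

Stack $(\varepsilon_j)_{j\in N^\circ}$ and $(\eta_i)_{i\in N^*}$ into one vector $e$. Let $\mathcal F$ be a $\sigma$-field containing the covariates, the graph and the sample, and let $\sigma^2$ be the vector of variances of the $e_j$ given $\mathcal F$.

The researcher specifies a linear space $\mathcal T$ that contains $\sigma^2$ and the vector $\mathbf 1$ of ones. Taking $\mathcal T$ to be the whole space allows arbitrary heteroskedasticity. The setting of CSS corresponds to the two-dimensional space $\mathcal T_0$, in which the $\varepsilon_j$ share one variance and the $\eta_i$ another.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3. Econometric Inference with Given Instruments

### 3.1. General Overview

**3.1.1. Moment conditions.** Define
$$\Omega=WW'+I_n,\qquad F=\Omega^{-1/2}[W,\ I_n],\qquad S_t=F\,\mathrm{diag}(t)F'.$$
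Then $FF'=I_n$ and $\Omega^{-1/2}v=Fe$. Write $f_j$ for the columns of $F$.

Let $\varphi$ be an $\mathcal F$-measurable $n\times M$ matrix of instruments of full column rank, normalized so that $\varphi'\Omega\varphi=I_M$. The matrix $U=\Omega^{1/2}\varphi$ has orthonormal columns $u_1,\dots,u_M$. The sample moment $\varphi'v=U'Fe$ has conditional variance $\Lambda=U'S_{\sigma^2}U$.

**Assumption 3.1.** For a constant $b\ge3$:

(i) Given $\mathcal F$, the $e_j$ are independent with mean zero, $\sigma^2\in\mathcal T$, and $\mathbf E[e_j^4|\mathcal F]\le b^2$.

(ii) $\lambda_{\min}(\Lambda)\ge1/b$.

Part (i) makes the graph and the sample exogenous. Part (ii) holds for all graphs and instruments if every $\sigma_j^2\ge1/b$.

**3.1.2. Estimating the covariance matrix.** For $p\le q$, let $Q_{pq}=Q_{qp}$ minimize the convex function
$$\|Q\|_F+\max_{t\in\mathcal T,\ \|t\|_\infty\le1}\big|u_p'S_tu_q-\mathrm{tr}(QS_t)\big|\tag{3.1}$$
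over symmetric $n\times n$ matrices $Q$. The two terms control the standard deviation and the bias of a quadratic estimator.

Let $\tilde Y=\Omega^{-1/2}Y$, and let $P$ project onto the orthogonal complement of the columns of $\Omega^{-1/2}Z$. Set
$$\hat\Lambda_{pq}=\tilde Y'PQ_{pq}P\tilde Y.\tag{3.2}$$
With this estimator, the statistics are formed as in CSS:
$$\hat V=(Z'\varphi\hat\Lambda^{-1}\varphi'Z)^{-1},\qquad \hat\rho=\hat VZ'\varphi\hat\Lambda^{-1}\varphi'Y,\qquad T(\beta_0)=\hat v'\varphi\hat\Lambda^{-1}\varphi'\hat v,$$
where $\hat v=Y-Z\hat\rho$. They may be defined arbitrarily when $\hat\Lambda$ is not positive definite.

**3.1.3. The index.** Let $\ell=\ell_1+\ell_2$, where
$$\ell_1=\Big(\sum_j\|U'f_j\|^4\Big)^{1/2},\qquad \ell_2=\max\big\{\|U'S_tU\|:\ t\in\mathcal T,\ \|t\|_\infty\le1,\ \|S_t\|_F\le1\big\}.$$
The first term is large when a few shocks dominate the moments. The second measures how far $\Lambda$ can move under a change of variances that the data cannot reliably detect. Neither depends on the outcomes or on $\rho_0$.

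### 3.2. Asymptotic Theory

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $M>d$, and $\varphi'Z$ has rank $d$. There is a constant $C$, depending only on $(M,d,b)$, such that for every convex set $\mathcal A\subset\mathbf R^d$ and every $x\ge0$,*
$$\Big|\mathbf P\big\{\hat V^{-1/2}(\hat\rho-\rho_0)\in\mathcal A,\ T(\beta_0)\le x\,\big|\,\mathcal F\big\}-\mathbf P\{N(0,I_d)\in\mathcal A\}\,\mathbf P\{\chi^2_{M-d}\le x\}\Big|\le C\ell.$$

The chi-square calibration rests on normality of the moments and on consistent estimation of their variance. The next result shows that $\ell$ describes exactly when both are available. A *design* is a nonrandom choice of $(W,X,\varphi,\mathcal T)$. The constants $(M,d,b)$ stay fixed.

**Theorem 3.2.**

*(i) For every design and every estimator $\tilde\Lambda$, there is a Gaussian shock distribution satisfying Assumption 3.1 under which $\mathbf P\{\|\tilde\Lambda-\Lambda\|\ge\ell_2/4\}\ge3/8$. This holds even if $(\beta_0,\rho_0)$ is known.*

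*(ii) Along a sequence of designs, $\ell\to0$ if and only if there are estimators $\tilde\Lambda$ such that*
$$\Lambda^{-1/2}\varphi'v\to_dN(0,I_M)\quad\text{and}\quad\tilde\Lambda-\Lambda\to_P0$$
*under every sequence of shock distributions satisfying Assumption 3.1.*

To evaluate the index, put $K=I_n-\Omega^{-1}$, $\kappa=\mathrm{tr}(K)/n$ and $\tilde K=K-\kappa I_n$. We call the instruments *bounded* if their rows satisfy $\varphi_i'(\varphi'\varphi)^{-1}\varphi_i\le C_1/n$, as in CSS.

**Lemma 3.1.**

*(i) If $\mathcal T=\mathcal T_0$ and $\vartheta=\|U'\tilde KU\|/(1+\|\tilde K\|_F)$, then*
$$\max\{n^{-1/2},\vartheta\}\le\ell_2\le n^{-1/2}+3\vartheta.$$

*(ii) Suppose that $m=0$, $|\beta_0|\le\bar\beta<1$, the instruments are bounded, and all degrees in $N^\circ$ are at most $D$, where $D\ge1$. Then $\ell\le CD^2/\sqrt n$ for every $\mathcal T$, where $C$ depends only on $(M,C_1,\bar\beta)$.*

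When $D$ is bounded, so is $\|\Omega\|$, and the assumptions of CSS imply those of Theorem 3.1. We therefore recover both of their limits, jointly and at rate $n^{-1/2}$. The same rate holds under arbitrary heteroskedasticity and without their condition on sampled links.

**Example 3.1 (an unsampled hub).** Let $m=0$ and $\beta_0\ne0$. The sample consists of $n/2$ linked pairs, and every sampled agent is also linked to one unsampled agent $h$. Let $X_i=\pm1$ be constant within pairs and sum to zero, let $X_h=0$, and use the instruments $(X_i,1)$.

With the true variance in place of $\hat\Lambda$, the statistic is $(\mathbf 1'v)^2/\mathrm{Var}(\mathbf 1'v)$. Here $\mathbf 1'v=nw_{ih}\varepsilon_h+O_P(\sqrt n)$, where $w_{ih}\neq0$ does not depend on $i$ or $n$. If the shocks are independent random signs, the statistic converges in probability to one, although all sampled degrees equal two.

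The degree bound in CSS, which is stated for $N^*$, must therefore be understood to cover $N^\circ$. Their proof uses it in this way.

**Example 3.2 (large groups).** Let $m=0$ and $\mathcal T=\mathcal T_0$, and fix $\beta_0\ne0$. The graph consists of $r$ fully sampled cliques of size $n/r\ge2$. The instruments are bounded and include a constant.

The matrix $W$ is symmetric with bounded absolute column sums, so $\ell_1=O(n^{-1/2})$. It has eigenvalue $1/(1-\beta_0)$ on vectors that are constant within cliques, and $(1+\beta_0/(n/r-1))^{-1}$ on their orthogonal complement. Thus $\|\tilde K\|_F\asymp\sqrt r$ and $\|U'\tilde KU\|\asymp1$, which gives $\ell\asymp r^{-1/2}$. The approximation is valid for any degree that is $o(n)$.

## 4. Inference on an Arbitrary Payoff Graph

When $\ell$ is large, Theorem 3.2 shows that a better variance estimator is no remedy. We now change the instruments. In this section $m=0$, $\mathcal T=\mathcal T_0$ and $n\ge3$, and $\bar\beta\in(0,1)$ is fixed.

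**Assumption 4.1.** $|\beta_0|\le\bar\beta$, Assumption 3.1(i) holds with $\mathcal T=\mathcal T_0$, and the two variances satisfy $\sigma_\varepsilon^2,\sigma_\eta^2\ge1/b$.

### 4.1. A Globally Identifying Moment

For $i\in N^*$ and $j\in N^\circ$, define
$$g_j=\sum_{i\in N^*}a_{ij},\qquad h_{ij}=\frac{a_{ij}}{\max\{1,g_j\}},\qquad \nu=\sum_{i,j}h_{ij}a_{ij},\qquad\bar\nu=\sum_{i,j}a_{ij}^2.$$
The number $g_j$ is the influence of $j$ on the sample. The *effective sample size* $\nu$ discounts sampled agents with many neighbors, and also neighbors with much influence. We have $\nu\le\bar\nu\le n$.

On a $D$-regular graph, $\nu=\bar\nu=n/D$ for every sample. In Example 3.1, $\nu\ge n/4$.

Let $H(\beta)$ be the $N^*\times N^\circ$ matrix with entries $H_{ij}=h_{ij}$ for $j\ne i$, and
$$H_{ii}=-\beta\sum_{j\in N_P(i)}h_{ij}a_{ij}\lambda_{ij}(\beta).$$
Since $\beta_0\lambda_{ij}(\beta_0)-\beta\lambda_{ij}(\beta)=(\beta_0-\beta)\lambda_{ij}(\beta_0)\lambda_{ij}(\beta)$, equation (2.1) gives
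$$\mathrm{tr}\big(H(\beta)'W(\beta_0)\big)=(\beta_0-\beta)\sum_{i\in N^*}\sum_{j\in N_P(i)}h_{ij}a_{ij}w_{ii}(\beta_0)\lambda_{ij}(\beta_0)\lambda_{ij}(\beta).\tag{4.1}$$
The double sum is at least $\nu/4$, because $w_{ii}\ge1$ and $\lambda_{ij}\ge1/2$.

To interpret this, suppose that $X$ is a single covariate with independent standardized entries. The moment $(H(\beta)X)'Y$ then has mean $\rho_0$ times (4.1). If $\rho_0\ne0$ and $\nu>0$, this mean vanishes only at $\beta=\beta_0$.

### 4.2. The Confidence Set

We modify this instrument to accommodate other covariates and to make its index small. Write $X=[X_1,X_2]$, where $X_1$ is the first column. Let $W(\beta)=\sum_{l\ge0}\beta^lW_l$ be the Taylor expansion at zero, and let $k=\max\{1,\lceil\sqrt\nu\rceil\}$. All matrices below are evaluated at the value $\beta$ under test.

**(Step 1)** Choose $k$ orthonormal eigenvectors of $\tilde K$ whose eigenvalues are largest in absolute value. Let $\mathcal L\subset\mathbf R^n$ be spanned by these vectors, the columns of $\Omega^{-1/2}WX_2$, and the columns of $\Omega^{-1/2}W_lX_2$ for $0\le l\le k$.

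**(Step 2)** Let $\Pi_0$ project onto the orthogonal complement of the span of $H'\Omega^{1/2}\mathcal L$ and the columns of $X_2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Omega^{1/2}H\Pi_0$, with right singular vectors $y_l$. Put
$$\Pi=\Pi_0-\sum_{l\le k:\ s_l>0}\Big(1-\frac{s_k}{s_l}\Big)y_ly_l',\qquad B=\Omega^{1/2}H\Pi.$$

**(Step 3)** Let $u$ be the residual from projecting $BX_1$ on the span of $\mathcal L$ and $\Omega^{-1/2}WX_1$. If $u\ne0$, let $\bar u=u/\|u\|$, and compute $\hat\Lambda$ and $\ell$ with $U=\bar u$.

The instrument $\Omega^{-1/2}\bar u$ is orthogonal to $WX$, so $\rho_0$ drops out under the null. We also use a crude upper estimate of the variance,
$$\bar\Lambda=\frac{4\|P\tilde Y\|^2}{n\kappa_*},\qquad\kappa_*=\min\{\kappa,1-\kappa\}.$$

Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$, and let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi_1^2$. The confidence set $\mathsf{CS}$ consists of those $\beta\in[-\bar\beta,\bar\beta]$ for which either $u=0$ or
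$$(\bar u'\tilde Y)^2\le\begin{cases}\min\{c_{1-\alpha}\hat\Lambda,\ \bar\Lambda/\alpha\},&\text{if }\ell\le\delta,\\ \bar\Lambda/\alpha,&\text{if }\ell>\delta.\end{cases}\tag{4.2}$$
Ties in the construction are broken by a fixed Borel rule. We write $|\mathsf{CS}|$ for the Lebesgue measure of the set and call it the length.

### 4.3. Coverage and Length

Validity needs no condition on the covariates. For power we use the following assumption, where $\mathcal G=\sigma(G_P,N^*,X_2)$.

**Assumption 4.2.**

(i) $X_1=X_2\pi+\zeta$ for an unknown vector $\pi$. Given $\mathcal G$, the $\zeta_j$ are independent with mean zero and a common variance $\sigma_\zeta^2\ge1/b$, and $|\zeta_j|\le b$.

(ii) The rows of $X$ and the vector $\rho_0$ have norm at most $b$, and $|\rho_{0,1}|\ge1/b$.

Part (i) holds for an independently randomized binary treatment with a common assignment probability. The remaining covariates may depend on the graph in any way, but may not include neighborhood averages of $\zeta$. This assumption is not made in CSS. It takes the place of their local rank condition.

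**Theorem 4.1.** *There are constants $C$ and $C_0$, depending only on $(d,b,\bar\beta,\alpha)$, such that the following holds for every payoff graph and every sample.*

*(i) Under Assumption 4.1,*
$$\mathbf P\{\beta_0\in\mathsf{CS}\,|\,\mathcal F\}\ge1-\alpha-C(\delta+n^{-1}).$$

*(ii) Suppose also that Assumption 4.2 holds and $\nu\ge C_0\log^2n$. Then*
$$\big|\mathbf P\{\beta_0\in\mathsf{CS}\,|\,\mathcal G\}-(1-\alpha)\big|\le\frac C{\delta\nu^{1/4}}.\tag{4.3}$$
*For every $\beta\in[-\bar\beta,\bar\beta]$ other than $\beta_0$,*
$$\mathbf P\{\beta\in\mathsf{CS}\,|\,\mathcal G\}\le\frac C{\nu(\beta-\beta_0)^2}+\frac C{\sqrt\nu}.\tag{4.4}$$
*Consequently, $\mathbf E\big[\,|\mathsf{CS}|\ \big|\ \mathcal G\big]\le C/\sqrt\nu$.*

The choice $\delta=\max\{\nu,\log^2n\}^{-1/8}$ makes both coverage errors vanish as $n\to\infty$. On the graph of Example 3.1, Assumptions 4.1 and 4.2 thus give asymptotically exact coverage and length $O(n^{-1/2})$.

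The last result gives lower bounds on length.

**Theorem 4.2.** *Fix a graph and a sample, and let $d=1$. Let $\mathsf C$ be any confidence set with coverage at least $1-\alpha$ under all distributions satisfying Assumptions 4.1 and 4.2. Let $L^*$ be the supremum of $\mathbf E|\mathsf C|$ over these distributions. For some $c>0$ depending only on $(\bar\beta,\alpha)$:*

*(i) $L^*\ge c\min\{1,\bar\nu^{-1/2}\}$.*

*(ii) If the graph is a union of $r$ disjoint stars and the sample consists of their leaves, then $\nu=r$ and $L^*\ge c/\sqrt r$, however large $n$ is.*

Since $\bar\nu\le\nu\max\{1,\max_jg_j\}$, the rate in Theorem 4.1 is optimal whenever influence is bounded. This includes all regular graphs. In part (ii) we have $\bar\nu=n$, so the discount for influential neighbors cannot be dropped.

## 5. Conclusion

In the model of CSS, the accuracy of chi-square inference is controlled by a single index, which can be small on dense graphs and large when all sampled degrees are two. For simple types with homoskedastic shocks, a suitable choice of instruments and critical values gives asymptotic validity on all graphs. With independent variation in a relevant covariate and a large enough $\nu$, it also locates $\beta_0$ globally at rate $\nu^{-1/2}$.

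Two questions remain open. We have not extended Theorem 4.1 to unrestricted heteroskedasticity. We also do not claim that $\nu^{-1/2}$ is the best rate on every graph with unbounded influence.

# Supplemental Note

Appendix A proves the results of Section 3, and Appendix B those of Section 4. The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities named in the result being proved.

## A. Inference with Given Instruments

In this appendix all probabilities are conditional on $\mathcal F$. A superscript $(j)$ means that the $j$-th random coordinate has been replaced by zero.

### A.1. Preliminary Results

**Lemma A.1.** *Let $x_j$ be independent with mean zero and $\mathbf Ex_j^4\le\mu$. For any square matrix $L$,*
$$\mathrm{Var}(x'Lx)\le2\mu\|L\|_F^2,\qquad\sum_j\mathbf E\big(x'Lx-x^{(j)\prime}Lx^{(j)}\big)^2\le8\mu\|L\|_F^2.$$

**Proof:** Symmetrizing $L$ does not increase its norm, so let $L$ be symmetric. The variance equals
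$$\sum_jL_{jj}^2\mathrm{Var}(x_j^2)+2\sum_{i\ne j}L_{ij}^2\,\mathbf Ex_i^2\,\mathbf Ex_j^2.$$
The $j$-th difference is $L_{jj}x_j^2+2x_j\sum_{i\ne j}L_{ij}x_i$. Its second moment is at most $2\mu L_{jj}^2+8\mu\sum_{i\ne j}L_{ij}^2$. ∎

**Lemma A.2.** *Under Assumption 3.1(i),*
$$\mathbf E\|\hat\Lambda-\Lambda\|_F^2+\sum_j\mathbf E\|\hat\Lambda-\hat\Lambda^{(j)}\|_F^2\le C\ell_2^2.$$

**Proof:** Consider pairs $(t,S)$ with $t\in\mathcal T$ and $S$ symmetric, normed by $\max\{\|t\|_\infty,\|S\|_F\}$. On the subspace of pairs $(t,S_t)$, the linear functional $u_p'S_tu_q$ has norm at most $\ell_2$.

By the Hahn–Banach theorem it extends to a functional $\psi(t)+\mathrm{tr}(QS)$ with $\|\psi\|_*+\|Q\|_F\le\ell_2$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_\infty$ on $\mathcal T$. Hence the minimum of (3.1) is at most $\ell_2$.

Write $Q=Q_{pq}$ and $S=S_{\sigma^2}$. Since $P\tilde Y=PFe$, we have $\hat\Lambda_{pq}=e'F'PQPFe$. The matrix of this form has Frobenius norm at most $\ell_2$, so Lemma A.1 bounds both the variance and the sum of squared differences.

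For the bias, note that $\|\sigma^2\|_\infty\le b$, $\|S\|\le b$ and $\mathrm{rank}(I-P)\le d$. From $S-PSP=(I-P)S+PS(I-P)$ we get
$$|\mathbf E\hat\Lambda_{pq}-\Lambda_{pq}|\le|\mathrm{tr}(QS)-u_p'Su_q|+\|Q\|_F\|S-PSP\|_F\le b(1+2\sqrt d)\ell_2.\qquad∎$$

We use the following form of Theorem 2.1 and Corollary 2.2 of Shao and Zhang (2022). Let $e_j$ be independent, and let $\xi=\sum_j\xi_j$ have variance $I_M$, where $\xi_j$ is a centered function of $e_j$. Let $\Xi$ be a statistic with $\|\Xi-\xi\|\le\Delta$ on an event $\mathcal O$, where $\Delta\ge0$. Let $\Delta^{(j)}$ be any function of $(e_i)_{i\ne j}$. Then, for convex $\mathcal A\subset\mathbf R^M$,
$$\begin{aligned}|\mathbf P\{\Xi\in\mathcal A\}-\mathbf P\{N(0,I_M)\in\mathcal A\}|\le{}&259\sqrt M\sum_j\mathbf E\|\xi_j\|^3+2\mathbf E[\|\xi\|\Delta]\\&+2\sum_j\mathbf E\big[\|\xi_j\||\Delta-\Delta^{(j)}|\big]+\mathbf P(\mathcal O^c).\end{aligned}\tag{A.1}$$

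From now on, put
$$\xi_j=\Lambda^{-1/2}U'f_je_j,\qquad \hat\Sigma=\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2},\qquad R=\|\hat\Sigma-I_M\|_F.$$

**Lemma A.3.** *Let Assumption 3.1 hold, with any $M\ge1$. Suppose that $O$ is a nonrandom orthogonal matrix and that $\|\Xi-O'\xi\|\le C_2R\|\xi\|$ on $\{R\le1/2\}$. Then the left side of (A.1) is at most $C\ell$, where $C$ depends only on $(M,d,b,C_2)$.*

**Proof:** After a rotation we may take $O=I_M$. Apply (A.1) with $\mathcal O=\{R\le1/2\}$, $\Delta=C_2R\|\xi\|$ and $\Delta^{(j)}=C_2R^{(j)}\|\xi^{(j)}\|$. Lemma A.2 and Assumption 3.1(ii) give
$$\mathbf ER^2+\sum_j\mathbf E(R-R^{(j)})^2\le C\ell_2^2.$$
In particular $\mathbf P(\mathcal O^c)\le C\ell_2$.

Since $\sum_j\|U'f_j\|^2=M$, we have $\sum_j(\mathbf E\|\xi_j\|^4)^{1/2}\le C$ and $\mathbf E\|\xi\|^4\le C$. The Cauchy–Schwarz inequality then gives $\sum_j\mathbf E\|\xi_j\|^3\le C\ell_1$ and $\mathbf E[\|\xi\|\Delta]\le C\ell_2$.

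For the remaining term, use
$$|\Delta-\Delta^{(j)}|\le C_2R\|\xi_j\|+C_2\|\xi^{(j)}\||R-R^{(j)}|.$$
The first part contributes at most $C(\mathbf ER^2)^{1/2}\sum_j(\mathbf E\|\xi_j\|^4)^{1/2}\le C\ell_2$. Because $\xi_j$ and $\xi^{(j)}$ are independent, the second contributes at most
$$C\sum_j\big(M\,\mathbf E\|\xi_j\|^2\big)^{1/2}\big(\mathbf E(R-R^{(j)})^2\big)^{1/2}\le C\ell_2.\qquad∎$$

### A.2. Proof of Theorem 3.1

Let $\Gamma=\Lambda^{-1/2}\varphi'Z$, $V=(\Gamma'\Gamma)^{-1}$ and $O_1=\Gamma V^{1/2}$. Complete $O_1$ to an orthogonal matrix $O=[O_1,O_2]$. We work on the event $\{R\le1/2\}$.

The columns of $\hat\Sigma^{-1/2}\Gamma$ and of $\hat\Sigma^{1/2}O_2$ span orthogonal complements of each other. It follows that $T(\beta_0)=\|\Xi_2\|^2$, where
$$\Xi_2=(O_2'\hat\Sigma O_2)^{-1/2}O_2'\xi.$$
Thus $\|\Xi_2-O_2'\xi\|\le CR\|\xi\|$. Also,
$$\Xi_1:=\hat V^{-1/2}(\hat\rho-\rho_0)=\hat V^{1/2}V^{-1/2}O_1'\hat\Sigma^{-1}\xi.$$

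We must bound $\hat V^{1/2}V^{-1/2}-I$ without using the condition number of $V$. Let $x$ and $y$ be unit eigenvectors of $\hat V^{1/2}$ and $V^{1/2}$, and let $\omega>0$ be the ratio of their eigenvalues. Then
$$x'(\hat V^{1/2}V^{-1/2}-I)y=(\omega-1)x'y,\qquad x'(\hat V^{1/2}V^{-1/2}-\hat V^{-1/2}V^{1/2})y=(\omega-\omega^{-1})x'y,$$
and $|\omega-1|\le|\omega-\omega^{-1}|$. Put $\Theta=V^{1/2}\hat V^{-1}V^{1/2}=O_1'\hat\Sigma^{-1}O_1$. Summing squares over the two eigenbases gives
$$\|\hat V^{1/2}V^{-1/2}-I\|_F\le\|\hat V^{-1/2}V^{1/2}(\Theta^{-1}-I)\|_F\le\|\Theta\|^{1/2}\|\Theta^{-1}-I\|_F\le CR.$$

Hence $\|\Xi_1-O_1'\xi\|\le CR\|\xi\|$. Now apply Lemma A.3 to $\Xi=(\Xi_1',\Xi_2')'$ and to the product of $\mathcal A$ with a centered ball, which is convex. ∎

### A.3. Proof of Theorem 3.2

For $|x|\le1/2$ we have $x-\log(1+x)\le x^2$. So, for symmetric $S$ with $\|S\|\le1/2$, the Kullback–Leibler divergence satisfies
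$$\mathrm{KL}\big(N(\mu,I+S)\,\|\,N(0,I)\big)\le\tfrac12\big(\|S\|_F^2+\|\mu\|^2\big).\tag{A.2}$$

(i) Let $t$ attain the maximum that defines $\ell_2$. Consider Gaussian shocks with variances $\mathbf 1$ or $\mathbf 1+t/2$. Both distributions satisfy Assumption 3.1, because $b\ge3$.

The variance of $\tilde Y$ is $I$ under the first and $I+S_t/2$ under the second. By (A.2) and Pinsker's inequality, the total variation distance is at most $1/4$.

The two values of $\Lambda$ are $\ell_2/2$ apart. The events that $\tilde\Lambda$ lies at distance less than $\ell_2/4$ from each are therefore disjoint, and the two error probabilities sum to at least $3/4$.

(ii) If $\ell\to0$, use Lemma A.2, and Lemma A.3 with $\Xi=\xi$.

Conversely, part (i) gives $\ell_2\to0$. Take the shocks to be independent random signs, so that $\Lambda=I_M$. Each $u_p'Fe$ has unit variance and a bounded eighth moment, so convergence to $N(0,1)$ implies convergence of fourth moments:
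$$\mathbf E(u_p'Fe)^4=3-2\sum_j(u_p'f_j)^4\to3.$$
Therefore $\ell_1^2\le M\sum_p\sum_j(u_p'f_j)^4\to0$. ∎

### A.4. Proof of Lemma 3.1

(i) Let $t\in\mathcal T_0$ have values $t_\varepsilon$ and $t_\eta$. Then
$$S_t=t_\varepsilon K+t_\eta(I-K)=xI+y\tilde K,\qquad x=\kappa t_\varepsilon+(1-\kappa)t_\eta,\quad y=t_\varepsilon-t_\eta.$$
As $\mathrm{tr}\tilde K=0$, we have $\|S_t\|_F^2=nx^2+y^2\|\tilde K\|_F^2$. The constraints in $\ell_2$ therefore imply
$$|x|\le n^{-1/2},\qquad |y|\le\min\{2,\|\tilde K\|_F^{-1}\}\le3/(1+\|\tilde K\|_F).$$
This proves the upper bound. The pairs $(x,y)=(n^{-1/2},0)$ and $(0,(1+\|\tilde K\|_F)^{-1})$ are both feasible, which proves the lower bound.

(ii) By Lemma B.1(i) below, the absolute row sums of $W$ are at most $C$ and its absolute column sums are at most $CD$. Hence $\|\Omega\|\le CD$.

Since $\varphi'\varphi\preceq\varphi'\Omega\varphi=I$, boundedness gives $\|\varphi_i\|^2\le C_1/n$. The vectors $U'f_j$ are the columns of $\varphi'[W,I]$, so
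$$\ell_1\le\sqrt M\max_j\|U'f_j\|\le CD/\sqrt n.$$

For feasible $t$, put $\Sigma_t=\Omega^{1/2}S_t\Omega^{1/2}=[W,I]\,\mathrm{diag}(t)[W,I]'$. This matrix has at most $n(D+1)^2$ nonzero entries, and $\|\Sigma_t\|_F\le\|\Omega\|$. Therefore
$$\|U'S_tU\|=\|\varphi'\Sigma_t\varphi\|\le\frac{C_1}n\sum_{i,i'}|(\Sigma_t)_{ii'}|\le\frac{C_1(D+1)\|\Omega\|}{\sqrt n}.\qquad∎$$

## B. Inference on an Arbitrary Payoff Graph

### B.1. Bounds That Hold on Every Graph

Let $A=(a_{ij})$ and $J=(1\{i=j\})$, both indexed by $N^*\times N^\circ$. For matrices, $|\cdot|$ and $\le$ are understood entrywise. If $|L|\le C(J+A)$, then
$$\|L\|_F\le C\sqrt n,\qquad\|Lx\|\le C\sqrt n\,\|x\|_\infty.\tag{B.1}$$

Fix $\beta,\beta_0\in[-\bar\beta,\bar\beta]$. Matrices without an argument are evaluated at $\beta$. Let
$$G=\frac{W(\beta_0)-W(\beta)}{\beta_0-\beta},$$
which we read as the derivative when $\beta=\beta_0$.

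**Lemma B.1.**

*(i) $|W|+|G|\le C(J+A)$. Moreover $G=\sum_l\gamma_lW_l$ for scalars $\gamma_l$, and $|\sum_{l>k}\gamma_lW_l|\le C\theta^k(J+A)$, where $\theta<1$ depends only on $\bar\beta$.*

*(ii) $\kappa_*\ge c$.*

*(iii) $\mathrm{tr}(H'W)=0$ and $\mathrm{tr}(H'G)\ge\nu/4$.*

*(iv) If $|L|\le J+A$, then $\|H'L\|_F\le C\sqrt\nu$.*

**Proof:** (i) Let $r=(1+\bar\beta)/2$. For $j\in N_P(i)$ we have $c_{ij}\le1-1/n_P(i)$, and so
$$\frac{\lambda_{ij}(r)}{n_P(i)}\le\frac1{n_P(i)(1-r)+r}\le1.$$
Thus $w_{ii}(r)\le1/(1-r^2)$. Since also $\lambda_{ij}(r)\le1/(1-r)$, we get $W(r)\le C(J+A)$.

Expanding the geometric series in (2.1) shows that every $W_l$ is nonnegative and that $\sum_lr^lW_l=W(r)$. Hence $W_l\le Cr^{-l}(J+A)$. The divided difference $\gamma_l$ of the function $x^l$ satisfies $|\gamma_l|\le l\bar\beta^{l-1}$. The claims follow for any $\theta\in(\bar\beta/r,1)$.

(ii) By (i), $\mathrm{tr}\,\Omega\le Cn$. Therefore $1-\kappa=\mathrm{tr}(\Omega^{-1})/n\ge n/\mathrm{tr}\,\Omega\ge c$. As $w_{ii}\ge1$ and $JJ'=I_n$,
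$$n\le\mathrm{tr}(J'W)\le\|\Omega^{1/2}J\|_F\|\Omega^{-1/2}W\|_F=(\mathrm{tr}\,\Omega)^{1/2}(n\kappa)^{1/2}.$$
This gives $\kappa\ge c$.

(iii) This is (4.1), together with its limit as $\beta_0\to\beta$.

(iv) Let $H_0=(h_{ij})$ and $\nu_i=\sum_jh_{ij}a_{ij}\le1$. Then $|H|\le H_0+C\,\mathrm{diag}(\nu_i)J$, and it suffices to bound three norms. The first two are
$$\|H_0'J\|_F^2=\sum_{i,j}h_{ij}^2\le\nu,\qquad\|\mathrm{diag}(\nu_i)(J+A)\|_F^2\le2\sum_i\nu_i^2\le2\nu.$$
For the third, let $a_i$ be row $i$ of $A$. Row $j$ of $H_0'A$ is $\sum_ih_{ij}a_i$, and $\sum_ih_{ij}\le1$. Moreover $\|a_i\|^2=a_{ij}$ whenever $h_{ij}>0$. By Jensen's inequality,
$$\|H_0'A\|_F^2\le\sum_{i,j}h_{ij}\|a_i\|^2=\nu.\qquad∎$$

### B.2. Coverage

**Lemma B.2.** *Let Assumption 4.1 hold, $\beta=\beta_0$ and $u\ne0$.*

*(i) If $\ell>\delta$, then $\mathbf P\{\beta_0\notin\mathsf{CS}|\mathcal F\}\le\alpha+C/n$.*

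*(ii) If $\ell\le\delta$, then $|\mathbf P\{\beta_0\in\mathsf{CS}|\mathcal F\}-(1-\alpha)|\le C\ell$.*

**Proof:** Let $\bar\sigma^2=\max\{\sigma_\varepsilon^2,\sigma_\eta^2\}$. We have $\bar u'\tilde Y=\bar u'Fe$, whose variance $\Lambda$ lies in $[1/b,\bar\sigma^2]$. Further,
$$\mathbf E[\|P\tilde Y\|^2|\mathcal F]\ge n\big(\kappa\sigma_\varepsilon^2+(1-\kappa)\sigma_\eta^2\big)-d\bar\sigma^2\ge(n\kappa_*-d)\bar\sigma^2.$$
The variance of $\|P\tilde Y\|^2$ is at most $Cn$ by Lemma A.1. Lemma B.1(ii) and Chebyshev's inequality give
$$\mathbf P\{\bar\Lambda<2\bar\sigma^2|\mathcal F\}\le C/n,$$
with small $n$ absorbed in $C$. Markov's inequality for $(\bar u'Fe)^2$ now proves (i).

For (ii), recall that $\ell\ge n^{-1/2}$ by Lemma 3.1(i). By Lemma A.2, outside an event of probability $C\ell$ we have $0<\hat\Lambda\le2\Lambda\le\bar\Lambda$. Also $c_{1-\alpha}\le1/\alpha$, by Markov's inequality for $\chi^2_1$. The minimum in (4.2) then equals $c_{1-\alpha}\hat\Lambda$. Apply Lemma A.3 with $M=1$ and $\Xi=\hat\Sigma^{-1/2}\xi$. ∎

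### B.3. Properties of the Instrument

In this subsection and the next, Assumptions 4.1 and 4.2 hold, and probabilities are conditional on $\mathcal G$ unless stated otherwise. The objects $\mathcal L$, $\Pi$ and $B$ are $\mathcal G$-measurable. We take $C_0$ large, so that $\nu$ and $n\ge\nu$ exceed any fixed constant and $k\asymp\sqrt\nu$.

**Lemma B.3.** *We have $\|B\|^2\le\|B\|_F^2/k$ and $c\nu/\sqrt n\le\|B\|_F\le C\sqrt\nu$. There is an $\mathcal F$-measurable event $\mathcal E$, with $\mathbf P(\mathcal E^c)\le C/k$, on which*
$$\|u-B\zeta\|\le C\sqrt{k\nu/n},\qquad c\|B\|_F\le\|u\|\le C\sqrt\nu,\qquad u'\Omega^{-1/2}G\zeta\ge c\nu.$$

**Proof:** *Deterministic bounds.* The vectors $y_l$ with $s_l>0$ lie in the range of $\Pi_0$. Thus $\Pi$ is symmetric, its eigenvalues lie in $[0,1]$, and $\Pi=\Pi_0\Pi=\Pi\Pi_0$. Consequently the range of $B$ is orthogonal to $\mathcal L$, and $BX_1=B\zeta$.

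The singular values of $B$ are $\min\{s_l,s_k\}$. Its $k$ largest singular values are therefore equal, which gives $\|B\|^2\le\|B\|_F^2/k$.

Since $\dim\mathcal L\le3dk$, the rank of $I-\Pi$ is at most $5dk$. By Lemma B.1(i) and (iv), for $L\in\{W,G\}$,
$$|\mathrm{tr}((I-\Pi)H'L)|\le\|I-\Pi\|_F\|H'L\|_F\le C\sqrt{k\nu}.$$
Together with Lemma B.1(iii), this yields
$$|\mathrm{tr}(\Pi H'W)|\le C\sqrt{k\nu},\qquad\mathrm{tr}(\Pi H'G)\ge\nu/8.\tag{B.2}$$

Because $\Omega\succeq I$, we obtain $\nu/8\le\|H\Pi\|_F\|G\|_F\le C\sqrt n\|B\|_F$. In the other direction, Lemma B.1(iv) gives
$$\|B\|_F^2\le\|\Omega^{1/2}H\|_F^2=\|H'J\|_F^2+\|H'W\|_F^2\le C\nu.$$

*The event.* Let $P_{\mathcal L}^\perp$ project onto $\mathcal L^\perp$, and put
$$z=P_{\mathcal L}^\perp\Omega^{-1/2}WX_1=P_{\mathcal L}^\perp\Omega^{-1/2}W\zeta.$$
When $z\ne0$,
$$u=B\zeta-\frac{z'B\zeta}{\|z\|^2}z,\qquad z'B\zeta=\zeta'\Pi H'W\zeta.$$
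Let $\mathcal E$ be the intersection of the following four events. Each probability bound follows from Lemma A.1 and Chebyshev's inequality.

(a) $|\zeta'\Pi H'W\zeta|\le C\sqrt{k\nu}$. The mean is controlled by (B.2) and the variance is at most $C\nu$. The failure probability is at most $C/k$.

(b) $\zeta'\Pi H'G\zeta\ge c\nu$. For the same reasons, the failure probability is at most $C/\nu$.

(c) $c\|B\|_F\le\|B\zeta\|\le C\|B\|_F$. The square has mean $\sigma_\zeta^2\|B\|_F^2$ and variance at most $C\|B\|^2\|B\|_F^2\le C\|B\|_F^4/k$. The failure probability is at most $C/k$.

(d) $\|z\|^2\ge cn$. The matrix $P_{\mathcal L}^\perp\Omega^{-1/2}W$ has operator norm at most one. Its squared Frobenius norm lies between $n\kappa-\dim\mathcal L$ and $n$, and the former is at least $cn$ because $k\le\sqrt n+1$. So $\|z\|^2$ has mean at least $cn$ and variance at most $Cn$. The failure probability is at most $C/n$.

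*Conclusions.* On $\mathcal E$, events (a) and (d) give
$$\|u-B\zeta\|\le C\sqrt{k\nu/n}\le C\sqrt{k/\nu}\,\|B\|_F.\tag{B.3}$$
With (c), this gives the bounds on $\|u\|$. Finally, by (b), (B.1) and (B.3),
$$u'\Omega^{-1/2}G\zeta\ge\zeta'\Pi H'G\zeta-\|u-B\zeta\|\|G\zeta\|\ge c\nu-C\sqrt{k\nu},$$
which is at least a positive multiple of $\nu$. ∎

### B.4. Proof of Theorem 4.1

Part (i) follows from Lemma B.2, which uses only Assumption 4.1, because $\beta_0\in\mathsf{CS}$ whenever $u=0$. We turn to part (ii).

*Exact coverage.* Let $\beta=\beta_0$. The vector $u$ is orthogonal to the eigenvectors chosen in Step 1. The remaining eigenvalues of $\tilde K$ have absolute value at most $\|\tilde K\|_F/\sqrt k$. By Lemma 3.1(i),
$$\ell_2\le n^{-1/2}+3k^{-1/2}.$$

Next, $\|f_j\|\le1$ and $\sum_j\|B'f_j\|^2=\|B\|_F^2$. Hence
$$\mathbf E\|F'B\zeta\|_4^4\le C\sum_j\|B'f_j\|^4\le C\|B\|^2\|B\|_F^2\le C\|B\|_F^4/k.$$
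On $\mathcal E$, Lemma B.3 gives
$$\ell_1=\frac{\|F'u\|_4^2}{\|u\|^2}\le C\,\frac{\|F'B\zeta\|_4^2+\|u-B\zeta\|^2}{\|B\|_F^2}.$$
Using (B.3), we find
$$\mathbf E[\ell\,1_{\mathcal E}]\le C(k^{-1/2}+k/\nu)\le C\nu^{-1/4}.$$
By Lemma B.2(ii), the coverage error is at most
$$\mathbf P(\mathcal E^c)+\mathbf P(\mathcal E\cap\{\ell>\delta\})+C\,\mathbf E[\ell\,1_{\mathcal E}].$$
Markov's inequality now proves (4.3).

*Power.* Let $\beta\ne\beta_0$. We have $Y=WX\rho_0+W\varepsilon+\eta+(\beta_0-\beta)G\tau$. Since $u$ is orthogonal to $\Omega^{-1/2}WX$,
$$u'\tilde Y=u'Fe+(\beta_0-\beta)\,u'\Omega^{-1/2}G\tau.\tag{B.4}$$
Write $\tau=\rho_{0,1}\zeta+x+\varepsilon$. The vector $x=X\rho_0-\rho_{0,1}\zeta$ lies in the column space of $X_2$, and $\|x\|_\infty\le C$. We treat the three parts of $\tau$ in turn, on $\mathcal E$.

The first part contributes at least $c\nu$ in absolute value, by Lemma B.3 and $|\rho_{0,1}|\ge1/b$.

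For the second part, $u$ is orthogonal to $\Omega^{-1/2}W_lx$ for $l\le k$. Lemma B.1(i) and (B.1) give
$$|u'\Omega^{-1/2}Gx|\le C\|u\|\theta^k\sqrt n\le C\sqrt\nu,$$
because $k\ge\sqrt{C_0}\log n$.

For the third part, Lemma B.3 gives
$$\mathbf E\big[(u'\Omega^{-1/2}G\varepsilon)^21_{\mathcal E}\big]\le C\,\mathbf E\|G'H\Pi\zeta\|^2+C\|G\|_F^2\,\frac{k\nu}n\le Ck\nu.$$
So on $\mathcal E$ this part exceeds a small fixed multiple of $\nu$ with probability at most $Ck/\nu$.

It follows that, outside an event of probability $C/k+Ck/\nu\le C/\sqrt\nu$, we have $0<\|u\|\le C\sqrt\nu$ and $|u'\Omega^{-1/2}G\tau|\ge c\nu$. If in addition $\beta\in\mathsf{CS}$, then (4.2) and (B.4) imply
$$c\sqrt\nu\,|\beta-\beta_0|\le|\bar u'Fe|+(\bar\Lambda/\alpha)^{1/2}.$$

The right side has a bounded second moment given $\mathcal F$. Indeed, $\mathbf E[(\bar u'Fe)^2|\mathcal F]\le b$, and by Lemma B.1(i)–(ii) and (B.1),
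$$\mathbf E[\bar\Lambda|\mathcal F]\le\frac Cn\,\mathbf E\big[\|Y-WX\rho_0\|^2\,\big|\,\mathcal F\big]\le C.$$
Markov's inequality proves (4.4).

*Length.* By Fubini's theorem,
$$\mathbf E|\mathsf{CS}|=\int_{-\bar\beta}^{\bar\beta}\mathbf P\{\beta\in\mathsf{CS}\}\,d\beta\le\int_{\mathbf R}\min\Big\{1,\frac C{\nu y^2}\Big\}\,dy+\frac C{\sqrt\nu}\le\frac C{\sqrt\nu}.\qquad∎$$

### B.5. Proof of Theorem 4.2

Let $X=\zeta$ consist of independent random signs, and let the shocks be Gaussian. For any family $\mathbf P_\beta$ of admissible distributions and any member $\mathbf P_{\beta_1}$, the coverage requirement gives
$$\mathbf E_{\beta_1}|\mathsf C|\ge\int\big(1-\alpha-\mathrm{TV}(\mathbf P_\beta,\mathbf P_{\beta_1})\big)_+\,d\beta,\tag{B.5}$$
where $\mathrm{TV}$ is total variation distance and the integral runs over the family.

(i) Take $\rho_0=1$, unit variances and $\beta_1=0$. Put $L=W(\beta)-J$. By (2.1), the off-diagonal entries of $L$ are at most $C|\beta|a_{ij}$ in absolute value. Its diagonal entries lie in $[0,C\beta^2/n_P(i)]$, and are zero for isolated agents. Thus $\|L\|_F^2\le C\beta^2\bar\nu$.

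Given $\zeta$, the vector $Y-J\zeta$ is normal with mean $L\zeta$ and variance $2I+JL'+LJ'+LL'$. If $\|L\|_F\le1/4$, averaging (A.2) over $\zeta$ gives
$$\mathrm{KL}(\mathbf P_\beta\|\mathbf P_0)\le C\|L\|_F^2.$$
By Pinsker's inequality, the total variation distance is at most $(1-\alpha)/2$ whenever $|\beta|\le c\min\{1,\bar\nu^{-1/2}\}$. Now apply (B.5).

(ii) A center $h$ with $n_h$ leaves has $g_h=n_h$ and contributes one to $\nu$. Hence $\nu=r$.

Let $\beta_1=\min\{\bar\beta,1/2\}$. For $\beta\in[\beta_1/2,\beta_1]$, set $\rho_0=\sigma_\varepsilon=1-\beta^2$ and $\sigma_\eta=1$. These distributions satisfy Assumptions 4.1 and 4.2. By (2.1), a leaf $i$ with center $h$ plays
$$Y_i=\zeta_i+\varepsilon_i^*+\eta_i+\beta(\zeta_h+\varepsilon_h^*),$$
where the $\varepsilon_j^*=\varepsilon_j/(1-\beta^2)$ are standard normal.

The data depend on $\beta$ only through the $r$ variables $\beta(\zeta_h+\varepsilon_h^*)$. Given $\zeta$, these are independent $N(\beta\zeta_h,\beta^2)$. Therefore
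$$\mathrm{KL}(\mathbf P_\beta\|\mathbf P_{\beta_1})\le Cr(\beta-\beta_1)^2.$$
Pinsker's inequality and (B.5) give $L^*\ge c/\sqrt r$. ∎
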